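# A DIRECT PROOF OF ARIMOTO'S NECESSARY CONDITION FOR DISCRETE-TIME CONTROL SYSTEMS

Claude

*Autonomous unpublished manuscript*

## 1. INTRODUCTION

In 1966 Arimoto [1, Theorem 1] gave a necessary condition for optimality in smooth multi-stage processes whose inequality constraints involve both the state and the decision. He assumed that the decision sets are convex and that the active constraints have linearly independent gradients with respect to the decision. His proof is an induction over the stages, by contradiction, and rests on three lemmas. One determines the sign of the multipliers. Another uses the implicit function theorem to keep a varied process on the active constraints. The third, on which the existence of the multipliers depends, is stated without proof.

Such conditions are now usually derived through mathematical programming; see Magnanti [2] and Doležal [3]. One collects the stages into a single program, verifies a constraint qualification for it, applies the Karush–Kuhn–Tucker theorem, and rewrites the result by means of the adjoint equation. The main work then lies in the multiplier theorem. It has short proofs by penalization and compactness (see Haeser and Santos [4]) and by the inverse function theorem (May [5]). The most elementary proof known to us is that of Brezhneva, Tret'yakov and Wright [6], which needs only linear algebra and differentiability. Combined with the reduction just described, it gives the simplest earlier proof of Arimoto's theorem that we know, and the closest to ours.

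In this paper we dispense with both the reduction and the multiplier theorem. The multipliers are written down by a backward recursion before optimality is used, so their existence needs no argument. A forward recursion gives a straight line along which to vary the decisions. Differentiating the cost along this line yields one inequality, (4.7), from which stationarity and the sign of the multipliers are read off together, for all stages at once.

The ingredients are classical. Varying along a line that points strictly into the active constraints is the device of elementary proofs such as [6]. Computing trial multipliers from a right inverse and moving along the residual is the idea of Rosen's gradient projection method [7]. The identity (3.4) is a form of Rozonoer's increment formula [8]. Our contribution is the way they are combined, stage by stage, into a proof.

Sections 2 and 3 fix the notation, and Section 4 proves the main theorem. The last two sections concern the other two theorems of [1], in which the constraints do not involve the state. Section 5 derives the global maximum principle, under Arimoto's convexity condition, from the same identity. Section 6 shows that the sufficient condition of [1] is false as stated.

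## 2. PROBLEM STATEMENT

An initial state $x_0\in R^n$ is fixed. A sequence $u=\{u_t\}$ of decisions in $R^r$ generates states by

$$x_{t+1}=f_t(x_t,u_t),\qquad t=0,\dots,N-1. \tag{2.1}$$

Let $g_t$ take values in $R^m$, and put

$$U_t(x)=\{\,y\in R^r\ ;\ g_t^{(i)}(x,y)\ge 0,\ i=1,\dots,m\,\}.$$

The sequence $u$ is *admissible* if $u_t\in U_t(x_t)$ for every $t$.

**Problem 1.** Among the admissible sequences, minimize

$$J(u)=\sum_{t=0}^{N-1}\alpha_t(x_t,u_t). \tag{2.2}$$

Throughout, $u^*$ is an admissible sequence with states $x_t^*$. We assume that $f_t$, $g_t$ and $\alpha_t$ are differentiable at $(x_t^*,u_t^*)$. Continuity of the derivatives is not needed. The constraint $g_t^{(i)}$ is called *active* if it vanishes at this point.

## 3. PRELIMINARY FORMULATIONS

A prime denotes the transpose, and $|\cdot|$ is the Euclidean norm. Given vectors $v_t\in R^m$, we put, as in [1],

$$H_t(x,p,y)=-\alpha_t(x,y)+p'f_t(x,y),\qquad F_t=H_t-v_t'g_t, \tag{3.1}$$

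and define the adjoint vectors by

$$p_{N-1}=0,\qquad p_{t-1}'=\partial_xF_t\quad (t=N-1,\dots,0). \tag{3.2}$$

Here and below, $\partial_x$ and $\partial_u$ denote the Jacobian matrices with respect to the state and the decision, evaluated at $x_t^*,p_t,u_t^*$. For a scalar function they are row vectors. Equation (3.2) says that

$$K_t(x,y)=F_t(x,p_t,y)-p_{t-1}'x\qquad\text{satisfies}\qquad \partial_xK_t=0. \tag{3.3}$$

Along any solution of (2.1), the definitions give

$$\alpha_t+K_t+v_t'g_t=p_t'x_{t+1}-p_{t-1}'x_t .$$

The right side telescopes, so that

$$J(u)=-p_{-1}'x_0-\sum_{t=0}^{N-1}\bigl[K_t(x_t,u_t)+v_t'g_t(x_t,u_t)\bigr]. \tag{3.4}$$

The first term on the right does not depend on $u$.

## 4. NECESSARY CONDITION

The following conditions are imposed in [1] at all points. We need them only along $u^*$.

**Condition 1.** Each set $U_t(x_t^*)$ is convex.

**Condition 2.** For each $t$, the rows $\partial_ug_t^{(i)}$ belonging to the active constraints are linearly independent.

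**Theorem 1** (Arimoto). *Let $u^*$ be a global or local minimizer in Problem 1, and let Condition 2 hold. Then there are vectors $v_t\in R^m$ such that, with $p_t$ given by (3.2), the following hold for $t=0,\dots,N-1$ and $i=1,\dots,m$:*

$$\text{i)}\qquad v_t^{(i)}g_t^{(i)}(x_t^*,u_t^*)=0,\qquad \partial_uF_t=0, \tag{4.1}$$

$$\text{ii)}\qquad v_t^{(i)}\le 0. \tag{4.2}$$

*If Condition 1 holds as well, then*

$$\text{iii)}\qquad \partial_uH_t\,(y-u_t^*)\le 0\quad\text{for all } y\in U_t(x_t^*). \tag{4.3}$$

**Proof.** Give every inactive constraint the multiplier $0$. This settles the first equation of (4.1). By continuity these constraints hold for all sequences near $u^*$, so from now on we keep only the active components of $g_t$ and $v_t$. Then $g_t(x_t^*,u_t^*)=0$, and by Condition 2 there is a matrix $R_t$ with $\partial_ug_t\,R_t=I$. (If no constraint is active at stage $t$, the terms containing $R_t$ or $v_t$ are absent.)

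For $t=N-1,\dots,0$ in turn, define

$$v_t'=\partial_uH_t\,R_t, \tag{4.4}$$

which requires only $p_t$, and then define $p_{t-1}$ by (3.2). The residual $e_t'=\partial_uF_t=\partial_uH_t-v_t'\,\partial_ug_t$ satisfies $e_t'R_t=0$.

Take any vectors $z_t$ with positive components, one component for each active constraint. Starting from $\xi_0=0$, define for $t=0,\dots,N-1$

$$w_t=e_t+R_t\,(z_t-\partial_xg_t\,\xi_t-\partial_ug_t\,e_t),\qquad \xi_{t+1}=\partial_xf_t\,\xi_t+\partial_uf_t\,w_t. \tag{4.5}$$

Multiplying the first equation by $\partial_ug_t$ and by $e_t'$, we get

$$\partial_xg_t\,\xi_t+\partial_ug_t\,w_t=z_t,\qquad e_t'w_t=|e_t|^2. \tag{4.6}$$

Now let $u=u^*+\lambda w$. By the chain rule, $x_t=x_t^*+\lambda\xi_t+o(\lambda)$. Since $\partial_xK_t=0$ and $\partial_uK_t=e_t'$, equations (4.6) give

$$g_t(x_t,u_t)=\lambda z_t+o(\lambda),\qquad K_t(x_t,u_t)=K_t(x_t^*,u_t^*)+\lambda|e_t|^2+o(\lambda).$$

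The first relation shows that $u$ is admissible for small $\lambda>0$, so $J(u)\ge J(u^*)$ for small $\lambda>0$. Inserting both relations in (3.4), we obtain

$$\sum_{t=0}^{N-1}\bigl(|e_t|^2+v_t'z_t\bigr)=-\frac{d}{d\lambda}J(u^*+\lambda w)\Big|_{\lambda=0}\le 0. \tag{4.7}$$

The positive vectors $z_t$ are arbitrary, and $e_t$ and $v_t$ do not depend on them. Letting all $z_t$ tend to $0$ gives $e_t=0$, which completes i). Letting a single component $z_t^{(i)}$ tend to $+\infty$, with the others fixed, gives ii).

For iii), let $y\in U_t(x_t^*)$. By Condition 1, the function $g_t(x_t^*,u_t^*+\lambda(y-u_t^*))$ is componentwise nonnegative for $0\le\lambda\le1$. It vanishes at $\lambda=0$, so $\partial_ug_t\,(y-u_t^*)\ge0$. By i) and ii),

$$\partial_uH_t\,(y-u_t^*)=v_t'\,\partial_ug_t\,(y-u_t^*)\le 0. \qquad\blacksquare$$

**Remark.** The multipliers are unique. The first equation of (4.1) makes the inactive ones vanish, and the second, multiplied by $R_t$, is the recursion (4.4).

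## 5. GLOBAL MAXIMUM PRINCIPLE

In this section and the next, admissibility means $u_t\in U_t$ for given subsets $U_t$ of $R^r$. Section 3 is used without the terms $v_t'g_t$, so that $F_t=H_t$.

**Condition 3.** For each $t$, each $y\in U_t$ and each $0<\lambda\le 1$, some $y_\lambda\in U_t$ satisfies

$$\begin{aligned}
f_t(x_t^*,y_\lambda)&=\lambda f_t(x_t^*,y)+(1-\lambda)f_t(x_t^*,u_t^*),\\
\alpha_t(x_t^*,y_\lambda)&\le\lambda \alpha_t(x_t^*,y)+(1-\lambda)\alpha_t(x_t^*,u_t^*).
\end{aligned}\tag{5.1}$$

This follows from Condition 3 of [1], so the next statement contains Theorem 3 of that paper. The argument is the familiar variation of a single decision (compare [9, Section 6.4]), and we claim no novelty for it.

**Theorem 2** (Arimoto). *Let $u^*$ minimize $J$ subject to $u_t\in U_t$, and let Condition 3 hold. Then, for every stage $s$ and every $y\in U_s$,*

$$H_s(x_s^*,p_s,y)\le H_s(x_s^*,p_s,u_s^*). \tag{5.2}$$

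**Proof.** Let $\Delta$ be the left side of (5.2) minus the right side. Form the admissible sequence $u$ from $u^*$ by replacing $u_s^*$ with $y_\lambda$. The states up to $x_s$ are unchanged. By (5.1), $x_t-x_t^*=O(\lambda)$ for $t=s+1$, and hence for all $t>s$.

Thus $K_t(x_t,u_t)$ is unchanged for $t<s$. Its increment is at least $\lambda\Delta$ for $t=s$, by (5.1), and is $o(\lambda)$ for $t>s$, by (3.3). Now (3.4) gives

$$0\le J(u)-J(u^*)\le-\lambda\Delta+o(\lambda),$$

and therefore $\Delta\le0$. $\blacksquare$

## 6. COUNTER-EXAMPLE

Theorem 2 of [1] asserts that $u^*$ is a strict local minimizer if, at every stage, $\partial_uH_t\,(y-u_t^*)<0$ for all $y\in U_t$ near $u_t^*$ and different from it. This can fail even under Conditions 1 and 2. Take $N=1$ and $f_0=0$, write $y=(a,b)$, and let

$$U_0=\{\,y\ ;\ b-a^2\ge0\,\},\qquad \alpha_0=b-2a^2,\qquad u_0^*=(0,0).$$

Then $H_0=2a^2-b$, so $\partial_uH_0\,(y-u_0^*)=-b<0$ at every other point of $U_0$. But the admissible decisions $(a,a^2)$ with $a\ne0$ have cost $-a^2<0=J(u^*)$. Hence $u^*$ is not a local minimizer.
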